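# Comparative Synthesis with Many Metrics: Nearly Tight Query Bounds for Convex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network architect who cannot write down her objective can often still say which of two designs she prefers. Comparative synthesis turns such answers into a design and scores the design by its rank. Its existing analysis establishes exponential convergence for two metrics. We determine the query complexity for $d$ metrics up to a factor $O(\log\log d)$, assuming that designs can be mixed and that the teacher answers exactly according to a convex preference. First, given any $N$ designs, a randomized learner uses $O(d\log d\,\log(N/\delta))$ queries to find, with probability $1-\delta$, a mixture at least as good as all of them. It needs no objective template, smoothness or margin. Second, for any distribution of designs that can be sampled, $n$ queries yield expected quality $1-O(e^{-\Omega(n/(d\log d))})$. Third, for large $d$ and $N\ge d^{7\log\log d}$, every randomized learner needs $\Omega(d\log d\,\log N/\log\log d)$ queries on some set of $N$ designs, even for increasing, concave, piecewise-linear objectives.

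## 1 Introduction

A wide-area network design is judged on many metrics at once. Each traffic class has its own bandwidth and latency, and both change under failures. Architects can rarely express the trade-offs among these quantities as a formula.

Wang et al. [2021] introduced a framework for this situation, *comparative synthesis*. A learner asks a teacher to compare designs, and the *quality* of its answer is the fraction of designs that are no better. Their voting-guided learner has median quality at least $2^{-1/(n+1)}\approx1-(\ln 2)/n$ after $n$ queries. The bound improves to $1-O(1.5^{-n})$ under a condition called sortability, which they establish for convex problems with concave objectives and *two* metrics. Two of their four case studies have more metrics and are not sortable.

This paper asks how many queries are needed when there are $d$ metrics and the shape of the objective is unknown. We assume that mixtures of designs are feasible and that the teacher's preference is convex (§3). Our contributions are as follows.

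- **A learner whose cost is nearly linear in the number of metrics (§4).** For any pool of $N$ designs, $O(d\log d\,\log(N/\delta))$ queries find, with probability $1-\delta$, a mixture at least as good as the best of the pool (Theorem 4.5). The bound does not depend on the geometry of the pool or the conditioning of the objective.

- **Exponential convergence under every distribution (§4.5).** Quality may be measured against any distribution that the learner can sample. The expected shortfall is at most $5e^{-\Omega(n/(d\log d))}$ (Corollary 4.6). This covers both the uniform distribution of the original definition and the pools of Pareto-optimal designs used in the original experiments.

- **A nearly matching lower bound (§5).** For large $d$ and $N\ge d^{7\log\log d}$, some pool requires $\Omega(d\log d\,\log N/\log\log d)$ queries (Theorem 5.1). In particular, the natural guess $O(d\log N)$ is false.

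**Scope.** These are worst-case results about query counts. The constants are large, and the learner asks the teacher to distinguish very close designs. The lower bound concerns a specially constructed pool. A factor of $\log\log d$ remains between the two bounds.

## 2 Motivation

**Why show mixtures?** The system of Wang et al. precomputes a pool of Pareto-optimal designs and draws its queries from that pool. With three metrics and an unknown concave objective, this restriction already rules out fast convergence.

**Proposition 2.1.** *For every $N\ge3$ there is a pool of $N$ mutually undominated vectors in $\mathbb R^3$ with the following property. If a randomized learner makes $n$ comparisons, and shows and returns only pool members, then for some increasing concave objective it returns a best member with probability at most $(2n+1)/N$.*

*Proof.* Place $x_1,\dots,x_N$ on a circle in the plane $\mathbf 1\cdot x=1$. Choose affine functions $f_j$ with $f_j(x_j)=1$ and $f_j(x_l)\le0$ for $l\ne j$. For large $\Lambda$, the objective $\Lambda\,\mathbf 1\cdot x-\max(0,\max_{j\ne i}f_j(x))$ is increasing and concave. It ranks $x_i$ first and ties all other members. Choose $i$ uniformly. The learner sees only ties until it shows $x_i$, and along that path it names at most $2n+1$ members. ∎

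**Why are cutting planes not enough?** The gradient of a concave objective at a centerpoint of the pool eliminates a $1/(d+1)$ fraction of the pool. Learning a gradient costs about $d$ comparisons, which suggests at least $d^2\log N$ queries overall. Moreover, comparisons give only approximate gradients, and the best candidate may lie arbitrarily close to the cutting plane.

Our learner rests on the following observation. In suitable coordinates, *a cut that removes few candidates is correspondingly cheap to learn*. For some $s$ that depends on the cut, $O(s\log d)$ comparisons discard an $s/d$ fraction of the pool.

## 3 The Problem, Formally

We identify a design with its vector of $d\ge2$ metrics and assume that the set $K\subseteq\mathbb R^d$ of achievable vectors is convex. Logarithms are base 2, and $|\cdot|$ is the Euclidean norm.

**Definition 3.1 (Convex ranking).** A *convex ranking* is a total preorder $\preceq$ on $K$, Borel as a subset of $K\times K$, such that for all $x,y\in K$ and $w=tx+(1-t)y$ with $0<t<1$:

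- (C1) if $x\succeq y$, then $w\succeq y$;
- (C2) if $x\succ y$, then $w\succ y$.

**Example 3.2.** The set $K$ is convex whenever the constraints and metrics are linear in the allocation, or designs can be time-shared. Every continuous concave objective induces a convex ranking. Examples are weighted sums of logarithms of per-class bandwidths, weighted sums of guarantees under failures, and max-min fairness. The first two are the non-sortable case studies of Wang et al.

The learner may make two kinds of query about points of $K$. $\mathrm{Compare}(x,y)$ returns $\prec$, $\sim$ or $\succ$. $\mathrm{Propose}(x)$ asks whether $x$ is strictly better than the *running best*, and if so makes $x$ the running best. Except in Corollary 4.7, all answers follow a fixed convex ranking.

**Definition 3.3 (Matching and quality).** A *pool* is a finite set $X=\{x_1,\dots,x_N\}\subseteq K$. A design $y\in K$ *matches* $X$ if $y\succeq x_i$ for all $i$. For a probability distribution $\mu$ on $K$, let $\mathrm{Quality}_\mu(y)=\mu\{x:x\preceq y\}$.

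## 4 Reweighting-Guided Learning Algorithm

The learner keeps a weight on each pool member. In each iteration it proposes a central design and halves the weights of some members that it finds to be no better. We first construct the search space, then analyze what queries reveal, and finally prove convergence. Put $D=d+1$.

### 4.1 A Balanced Search Space

We use the following form of the Forster transform.

**Lemma 4.1 (Hopkins et al. [2020, Proposition 2.11]).** *Let $\hat x_1,\dots,\hat x_N\in\mathbb R^D$ be nonzero vectors with positive probability weights $p_i$. There are a subspace $V$ of dimension $k\ge1$ and weight $p(V)\ge k/D$, and a linear isomorphism $\Psi:V\to\mathbb R^k$, with the following property. For $\hat x_i\in V$ put*
$$u_i=\Psi\hat x_i/|\Psi\hat x_i|,\qquad \nu_i=kp_i/p(V).$$
*Then every eigenvalue of $\Sigma=\sum_i\nu_iu_iu_i^{\top}$ is at least $1/2$.*

The subspace and the map can be computed with polynomially many arithmetic operations [Dutta and Dutta 2026, Lemma 12]. We apply the lemma to $\hat x_i=(x_i,1)$. Sums involving $\nu_i$ range over the indices with $\hat x_i\in V$. Note that $\sum_i\nu_i=k\le D$ and $\nu_i\le Dp_i$.

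Let $\Gamma$ be the cone of nonnegative combinations of the $u_i$ with at least one positive coefficient. For $v\in\Gamma$, the vector $\Psi^{-1}v$ is a positive multiple of $([v],1)$ for a unique design $[v]\in\operatorname{conv}X$. We rank vectors of $\Gamma$ by their designs. The map $v\mapsto[v]$ sends strict convex combinations to strict convex combinations, so (C1) and (C2) hold on $\Gamma$.

The *center* is $\bar u=\sum_i\nu_iu_i$. The ball of radius $1/4$ around it lies in $\Gamma$, because
$$\bar u+y=\sum_i\nu_i\,(1+u_i^\top\Sigma^{-1}y)\,u_i$$
has positive coefficients when $|y|\le1/4$. All queries will come from this ball.

### 4.2 What One Comparison Reveals

Let $z$ be uniform in the ball of radius $1/16$ around $\bar u$, and let $0<h\le1/16$. For a unit vector $\xi$, call $z$ *ambiguous for $\xi$* if $z-h\xi\prec z$ and $z+h\xi\preceq z$.

**Lemma 4.2.**

*(a) For each fixed unit vector $\xi$, the point $z$ is ambiguous for $\xi$ with probability at most $8kh$.*

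*(b) Suppose that some point of $\Gamma$ is strictly better than $z$. Then there is a unit vector $g$ such that $g\cdot z=0$ and $g\cdot v\le0$ for all $v\succeq z$. If $g\cdot\xi\ne0$ and $z$ is not ambiguous for $\xi$, then*
$$z+h\xi\succ z\iff g\cdot\xi<0.$$

*Proof.* (a) Parametrize a line of direction $\xi$ by length. Suppose that $t$ and $t'>t+h$ are both ambiguous. Since $t'-h$ lies between them and $t'-h\prec t'$, (C1) forces $t\prec t'$. Then (C2) gives $t+h\succ t$, a contradiction. So the ambiguous points on each line have measure at most $h$.

The ball contains a double cone over its equatorial section, so its volume is at least $1/(8k)$ times the volume of that section. Fubini's theorem gives the bound.

(b) The set $W=\{v\in\Gamma:v\succ z\}$ is nonempty, convex and closed under positive scaling. It is disjoint from the ray through $z$. Separating the two gives a unit vector $g$ with $g\cdot v\le0\le g\cdot z$ for all $v\in W$.

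If $v\succeq z$ and $v'\in W$, then (C1) and (C2) place the open segment between them in $W$. Hence $v$ is in the closure of $W$, and $g\cdot v\le0$. In particular $g\cdot z=0$.

If $g\cdot\xi>0$, it follows that $z+h\xi\prec z$. If $g\cdot\xi<0$, then $z-h\xi\prec z$, and non-ambiguity gives $z+h\xi\succ z$. ∎

Thus one comparison answers one *sign query*: is $g\cdot\xi<0$? Members with $g\cdot u_i>0$ are worse than $z$. Also $|g\cdot\bar u|=|g\cdot(\bar u-z)|\le1/16$.

### 4.3 Query Informativeness

We now relate the cost of learning a cut to the weight that it removes. Let
$$t_j=2^{-j},\qquad j_{\max}=\lceil\log(32D)\rceil,\qquad t_*=t_{j_{\max}}.$$
For a vector $g$, put $Z_i=g\cdot u_i$ and
$$s_j=\sum_i\nu_i\min(Z_i^2/t_j^2,\,1),\qquad S_j=\sum_{l=0}^js_l,\qquad b_j=\nu\{i:Z_i>2t_j\}.$$
Estimating the $Z_i$ to accuracy $t_j$ will cost $O(S_j\log D)$ queries and will remove weight about $b_j$. The next lemma finds a scale at which the weight pays for the queries.

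**Lemma 4.3.** *Suppose that $1\le|g|\le2$ and $|g\cdot\bar u|\le|g|/16$. Then $1/8\le s_0\le s_1\le\cdots$, and $b_j\ge S_j/64$ for some $0\le j\le j_{\max}$.*

*Proof.* We have $|Z_i|\le|g|\le2$ and $\sum_i\nu_iZ_i^2\ge|g|^2/2$. This gives $s_0\ge1/8$, and monotonicity is clear. It also gives
$$A:=\sum_i\nu_i|Z_i|\ge|g|/2\ge1/2.$$
Since $|\sum_i\nu_iZ_i|=|g\cdot\bar u|\le A/8$, the positive parts satisfy $\sum_i\nu_iZ_i^+\ge7A/16$.

For any real $Z$, summing two geometric series gives $\sum_{l\ge0}\min(Z^2/t_l,t_l)\le4|Z|$. Therefore
$$\sum_{j\le j_{\max}}t_jS_j\le2\sum_{l\ge0}t_ls_l\le8A.$$

For $0<Z\le2$, the largest $t_j$ with $2t_j<Z$ is at least $Z/4$. Hence $\sum_{j\le j_{\max}}t_j\mathbf 1[Z>2t_j]\ge Z/2-t_*$, and
$$\sum_{j\le j_{\max}}t_jb_j\ge\frac{7A}{32}-Dt_*\ge\frac{7A-1}{32}\ge\frac A8.$$
Comparing the two sums proves the lemma. ∎

The subroutine below refines its estimates until it reaches such a scale. It has an odd integer parameter $L$ and uses an absolute integer constant $C_0$. Put $Q=C_0LD$. A counter $q$ starts at 3, to account for the other queries of the iteration, and increases with each sign query. All Gaussian vectors are fresh and standard in $\mathbb R^k$.

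> **Subroutine Cut.**
>
> **Calibrate.** Draw $L$ Gaussians, and use one sign query each to orient them so that $g\cdot\xi>0$. Find the one, $\rho$, with the median value of $g\cdot\xi$. Linear-time selection [Blum et al. 1973] does this with $O(L)$ sign queries on differences.
>
> From now on $g$ denotes $g/(g\cdot\rho)$, which has the same signs. For known $v,\xi,\theta$, a sign query on $\xi-(v\cdot\xi+\theta)\rho$ tells whether $(g-v)\cdot\xi<\theta$.
>
> Set $v_0=0$. For $j=0,\dots,j_{\max}$, write $r_j=g-v_j$ and run the following stage.
>
> 1. **Size.** For $\sigma=t_j,2t_j,4t_j,\dots$, draw $L$ Gaussians and test each for $|r_j\cdot\xi|\le\sigma/2$, using two queries. Stop at the first value $\sigma_j$ for which at least half of the tests succeed.
> 2. **Measure.** Let $n_j=L(\sigma_j/t_j)^2$. For $l\le n_j$, draw a Gaussian $\xi_l$ and an independent uniform $U_l\in[0,1]$. Determine $Y_l=\sigma_j\lfloor r_j\cdot\xi_l/\sigma_j+U_l\rfloor$ by testing thresholds outward from zero. Set
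> $$\hat Z_i=v_j\cdot u_i+\frac1{n_j}\sum_lY_l\,(\xi_l\cdot u_i),\quad\text{clipped to }[-2,2].$$
> 3. **Flag.** Let $B_j=\{i:\hat Z_i>t_j\}$. If $q\le C_0L\,\nu(B_j)$, return $B_j$.
> 4. **Subtract.** Set $v_{j+1}=\Sigma^{-1}\sum_i\nu_i\hat Z_i\mathbf 1[|\hat Z_i|>2t_j]\,u_i$.
>
> Return $\emptyset$ if the loop ends or if $q$ is about to exceed $Q$.

For fixed $g$, almost surely no queried vector is orthogonal to $g$.

**Lemma 4.4.** *There are absolute constants $C_0,c_0>0$ for which the following holds. Let $g$ be a unit vector with $|g\cdot\bar u|\le1/16$, and let $B$ be the output of Cut. Each of the following events has probability at most $D^{O(1)}e^{-c_0L}$:*

- *$q>C_0L\,\nu(B)$;*
- *$i^*\in B$, for any one fixed index $i^*$ with $g\cdot u_{i^*}\le0$.*

*Proof.* We analyze all stages as if the subroutine never stopped early. Call an event *likely* if, given the preceding steps, it fails with probability at most $D^{O(1)}e^{-\Omega(L)}$. We will intersect $O(\log D)$ such events.

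A standard normal variable $\gamma$ satisfies
$$\Pr(|\gamma|\le1/2)<0.39,\qquad\Pr(|\gamma|\le1)>0.68.\tag{1}$$
By Hoeffding's inequality, the median found in calibration likely lies in $[1/2,1]$. The rescaled $g$ then satisfies the hypotheses of Lemma 4.3.

We maintain the invariant
$$|r_j|^2\le80\,t_j^2s_j.\tag{2}$$
It holds for $j=0$, because $|g|^2\le4$ and $s_0\ge1/8$. Assume that it holds at stage $j$.

*Size.* By (1), each $\sigma<|r_j|$ is likely rejected and each $\sigma\ge2|r_j|$ is likely accepted. By (2) and $s_j\le D$, only $O(\log D)$ values are involved. So it is likely that $|r_j|\le\sigma_j\le\max(t_j,4|r_j|)$, and then $(\sigma_j/t_j)^2\le1280\,s_j$.

*Cost.* Finding $Y_l$ takes at most $|r_j\cdot\xi_l|/\sigma_j+3$ queries. Since $|r_j|\le\sigma_j$, Gaussian concentration makes it likely that the total is at most $5n_j$. The stage then costs at most
$$2L\bigl(1+\log(\sigma_j/t_j)\bigr)+5n_j\le7L(\sigma_j/t_j)^2\le9000\,Ls_j.\tag{3}$$

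*Accuracy.* Random rounding gives $\mathbb E[Y_l\mid\xi_l]=r_j\cdot\xi_l$, so $Y_l(\xi_l\cdot u_i)$ has mean $r_j\cdot u_i$. Moreover,
$$|Y_l(\xi_l\cdot u_i)|/\sigma_j\le(|r_j\cdot\xi_l|/\sigma_j+1)\,|\xi_l\cdot u_i|,$$
and the right side has subexponential norm $O(1)$. By Bernstein's inequality, an average of $n_j$ such variables deviates from its mean by more than $a\le1$ with probability at most $2e^{-\Omega(n_ja^2)}$. Take $a=t_j/\sigma_j$. Clipping cannot increase the error, so for each $i$,
$$\Pr(|\hat Z_i-Z_i|>t_j)\le2e^{-\Omega(L)}.$$
Call $i$ *accurate* if $|\hat Z_i-Z_i|\le t_j$. It is likely that $i^*$ is accurate, and then $i^*\notin B_j$. By Markov's inequality, it is also likely that the inaccurate indices have total $\nu$-weight at most $t_*^2/128$.

*The invariant.* Put $\delta_i=Z_i-\hat Z_i\mathbf 1[|\hat Z_i|>2t_j]$. Since $\Sigma g=\sum_i\nu_iZ_iu_i$, we have $\Sigma r_{j+1}=\sum_i\nu_i\delta_iu_i$. Taking the inner product with $r_{j+1}$ and applying Cauchy–Schwarz gives
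$$\tfrac12|r_{j+1}|^2\le r_{j+1}^\top\Sigma r_{j+1}\le\sum_i\nu_i\delta_i^2.$$
Let $i$ be accurate. If $|\hat Z_i|>2t_j$, then $|\delta_i|\le t_j<|Z_i|$. Otherwise $|\delta_i|=|Z_i|\le3t_j$. In both cases $|\delta_i|\le3\min(|Z_i|,t_j)$. For inaccurate $i$ we have $|\delta_i|\le4$. Hence
$$|r_{j+1}|^2\le18\,t_j^2s_j+t_*^2/4\le20\,t_j^2s_j\le80\,t_{j+1}^2s_{j+1}.$$

*Termination.* Take the stage $j$ given by Lemma 4.3. Every accurate index with $Z_i>2t_j$ is flagged, so
$$\nu(B_j)\ge S_j/64-t_*^2/128\ge S_j/128.$$
By (3) and $S_j\ge1/8$, the counter at this point is at most $C'LS_j$ for an absolute integer constant $C'$. With $C_0=128C'$ we get $q\le C_0L\nu(B_j)\le Q$. So Cut returns from step 3 at this stage or earlier, and its output omits $i^*$. ∎

### 4.4 The Algorithm

Choose an odd $L=\Theta(\log D)$ so large that the two probabilities in Lemma 4.4 sum to at most $1/(64Q)$. Then $Q=\Theta(d\log d)$. Set $h=2^{-Q}/(512DQ)$.

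> **Algorithm 1.** Input: a pool $X$ and a budget $n$.
>
> Set all weights $w_i=1$, and let $x_1$ be the running best. While at least $Q$ queries remain:
>
> 1. Apply Lemma 4.1 with $p_i=w_i/\sum_lw_l$. Draw $z$ as in §4.2 and call $\mathrm{Propose}([z])$.
> 2. Draw a uniform unit vector $\xi_0$, and compare both of $[z\pm h\xi_0]$ with $[z]$. If neither is strictly better, set $B=\{i:\hat x_i\in V\}$.
> 3. Otherwise obtain $B$ from Cut. Answer its sign query on $\xi$ with "negative" exactly when $[z+h\xi/|\xi|]\succ[z]$. (A query on $\xi=0$ is answered arbitrarily.)
> 4. Halve $w_i$ for every $i\in B$.
>
> Return the running best.

### 4.5 Convergence

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds for every $d\ge2$, every pool $X$ of $N$ designs and every convex ranking. Algorithm 1 makes at most $n$ queries, all in $\operatorname{conv}X$, and its output matches $X$ with probability at least*
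$$1-2N\exp\Bigl(-\frac{n}{C\,d\log d}\Bigr).$$

*Proof.* Each iteration makes at most $Q$ queries, so the budget is respected. Fix a best pool member $x_{i^*}$. Call an iteration with $q$ queries *bad* if $[z]\prec x_{i^*}$ and, in addition, $i^*\in B$ or $q>Q\,p(B)$. We first show that
$$\Pr(\text{bad}\mid\text{earlier iterations})\le1/(32Q).\tag{4}$$

Fix all random choices of the iteration except $z$. Cut becomes a binary decision tree of depth at most $Q-3$. Together with $\pm\xi_0$, its nodes contain at most $2^Q$ directions. Let $\mathcal A$ be the event that $z$ is ambiguous for one of them. Lemma 4.2(a) gives $\Pr(\mathcal A)\le2^Q\cdot8Dh=1/(64Q)$.

Now fix instead a value of $z$ with $[z]\prec x_{i^*}$. There are two cases.

- No point of $\Gamma$ is strictly better than $z$. Then $\hat x_{i^*}\notin V$, and step 2 flags all of $V$. Since $q=3\le Q/D\le Q\,p(B)$, the iteration is not bad.
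- Some point of $\Gamma$ is strictly better. Take $g$ from Lemma 4.2(b). Either $\hat x_{i^*}\notin V$ or $g\cdot u_{i^*}\le0$. Outside $\mathcal A$, almost surely one of $z\pm h\xi_0$ is better than $z$, and Cut receives the true signs of $g$. Since $C_0L\nu(B)\le Q\,p(B)$, Lemma 4.4 shows that the iteration is bad with probability at most $\Pr(\mathcal A\mid z)+1/(64Q)$.

Averaging over $z$ proves (4).

Let $b$ be the number of bad iterations, and suppose that the output does not match $X$. Then every proposal was worse than $x_{i^*}$. So each iteration that is not bad leaves $w_{i^*}$ unchanged and multiplies the total weight by $1-p(B)/2\le e^{-q/(2Q)}$. These iterations use at least $n-Q-bQ$ queries in total. Hence
$$2^{-b}\le w_{i^*}\le N\exp\Bigl(-\frac{n-Q-bQ}{2Q}\Bigr),$$
which implies $2b\ge n/(2Q)-1/2-\ln N$.

There are at most $n$ iterations, so (4) gives
$$\mathbb E\,e^{2b}\le\Bigl(1+\frac{e^2-1}{32Q}\Bigr)^n\le e^{n/(4Q)}.\tag{5}$$
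By Markov's inequality, the failure probability is at most $\sqrt e\,Ne^{-n/(4Q)}$. ∎

**Corollary 4.6.** *Let $\mu$ be any distribution on $K$, and put $\varepsilon=\exp(-n/(2Cd\log d))$. Run Algorithm 1 on $\lceil1/\varepsilon\rceil$ independent samples from $\mu$. For every convex ranking, its output $y$ satisfies $\mathbb E\,\mathrm{Quality}_\mu(y)\ge1-5\varepsilon$.*

*Proof.* Let $N=\lceil1/\varepsilon\rceil$. The output fails to match the sample with probability at most $2N\varepsilon^2\le4\varepsilon$. By symmetry, a fresh sample is strictly better than all $N$ earlier ones with probability at most $1/(N+1)\le\varepsilon$. ∎

**Corollary 4.7 (Imperfect teacher).** *Suppose that each answer, given the past, agrees with a fixed convex ranking with probability at least $2/3$. For $N\ge2$, a pool of size $N$ can be matched with probability at least $2/3$ using $O(d\log^2d\,\log N)$ queries.*

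*Proof.* Run Algorithm 1 with $n=\lceil4Q\ln(20N)\rceil$, recording the proposals without submitting them. Replace each comparison by a majority vote over $O(\log d)$ repetitions. This adds at most $1/(200Q)$ to (4), and the bound $\mathbb E\,e^{2b}\le e^{n/(4Q)}$ in (5) still holds. So some proposal matches the pool with probability at least $0.9$.

Select among the at most $n$ proposals by a knockout tournament, with $O(j)$ repetitions per match in round $j$, as in Feige et al. [1994]. This costs $O(n)$ queries. In round $j$, the match of one designated best survivor is decided wrongly with probability at most $2^{-j}/10$. A best proposal therefore wins with probability at least $0.9$. ∎

## 5 A Nearly Matching Lower Bound

The factor $\log d$ in Theorem 4.5 is almost entirely necessary, even when the task is to divide one link among traffic classes. This section is independent of §4 and reuses some letters.

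**Theorem 5.1.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $N\ge d^{7\log\log d}$. There are a simplex $K\subseteq\mathbb R^d$ and a pool $X\subseteq K$ of at most $N$ designs such that every randomized learner making at most*
$$c\,\frac{d\log d}{\log\log d}\,\log N$$
*queries in $K$ matches $X$ with probability at most $1/4$, for some increasing, concave, piecewise-linear objective.*

The objective enforces a long list of constraints in order of priority. The order is random, so the learner repeatedly has to find out which of about $d$ constraints is stopping it. The learner could avoid this search by allocating to only a few classes at a time. A further constraint prevents that.

### 5.1 The Hard Instances

Put
$$m=\lfloor d/2\rfloor,\qquad H=\lceil\log m\rceil,\qquad G=\lceil3\log\log m\rceil,\qquad\tau=\frac{3^{-H}}{8m^2}.$$
Let $K$ be the probability simplex in $\mathbb R^{2m}$, with a zero coordinate appended if $d$ is odd. Group the coordinates into $m$ *blocks*, and write $\lambda_k=x_{2k-1}+x_{2k}$ and $y_k=x_{2k}$.

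**One epoch.** The *secret* of an epoch consists of the following independent uniform choices:

- a set $J\subseteq[m]$ of size $G$;
- digits $\beta_{k,h}\in\{0,1\}$ for $k\in[m]$ and $h\in[H]$;
- permutations $\pi_1,\dots,\pi_H$ of $[m]$.

Let $I_{k,0}=[0,1]$. Let $I_{k,h}$ be the left or right third of $I_{k,h-1}$, according to $\beta_{k,h}$. The epoch's *target* $v\in K$ has $\lambda_k=1/G$ and $y_k=(\min I_{k,H})/G$ for $k\in J$, and is zero elsewhere. There are at most $(m2^H)^G\le2^{2HG}$ possible targets.

The epoch has an ordered list of convex piecewise-linear functions, called *tests*. The first is the *spread test*
$$\max_{(k,R)}\Bigl(\lambda_k-\sum_{j\notin R}\lambda_j\Bigr).\tag{6}$$
The maximum is over all $k\in R\subseteq[m]$ with $|R|=\lfloor m/2\rfloor$, **except** the pairs with $k\in J\subseteq R$.

Then come $H$ *sweeps*. Sweep $h$ lists, for $k=\pi_h(1),\dots,\pi_h(m)$, the *digit test*
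$$\max\bigl(y_k-\lambda_k\max I_{k,h},\ \ \lambda_k\min I_{k,h}-y_k\bigr).\tag{7}$$

Every test is at most 1 on $K$ and at most 0 at $v$. For (6), the latter holds because each included pair has either $k\notin J$ or a member of $J$ outside $R$.

**Chaining epochs.** Take $E=\lfloor\log N/(2HG)\rfloor$ independent epochs, with targets $v_1,\dots,v_E$. The hypothesis on $N$ gives $E\ge1$ for large $d$. Define
$$x^{(1)}=x,\qquad x^{(e+1)}=\bigl(x^{(e)}-(1-\tau)v_e\bigr)/\tau.$$
For $x\in K$, the coordinates of each $x^{(e)}$ sum to 1, though some may be negative. Evaluate the tests of epoch $e$ at $x^{(e)}$, and concatenate the lists as $\varphi_1(x),\varphi_2(x),\dots$. Say that $x$ *passes* $\varphi_i$ if $\varphi_i(x)<2\tau$.

Let $x^*$ be the point with $(x^*)^{(E)}=v_E$. Since $(x^*)^{(e)}=(1-\tau)v_e+\tau(x^*)^{(e+1)}$, every $(x^*)^{(e)}$ lies in $K$. By convexity, $\varphi_i(x^*)\le\tau$ for all $i$. The pool $X$ consists of all possible points $x^*$, so $|X|\le2^{2HGE}\le N$.

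**The objective.** Call (6) without its exception the *public* spread test. Fix $M\ge1$ such that all tests and their public versions are at most $M\tau$ on $K$, for all secrets. Define the loss
$$F(x)=\max\Bigl(0,\ \max_iM^{-i}\bigl(\varphi_i(x)-\tau\bigr)\Bigr).$$
The teacher's objective is $\Lambda\,\mathbf 1\cdot x-F(x)$. It is concave and piecewise linear, and it is increasing for large $\Lambda$. On $K$ it simply prefers smaller loss. We use two properties.

- **(P1)** A design that matches $X$ passes all tests, because $F(x^*)=0$.
- **(P2)** If $x\in K$ fails $\varphi_i$, then $F(x)$ is determined by $\varphi_1(x),\dots,\varphi_i(x)$. Indeed, term $i$ is at least $M^{-i}\tau$, and every later term is at most that.

### 5.2 The Cost of a Sweep

Fix a deterministic learner with $n$ queries. Treat Propose as a comparison with the running best. List the two points of each query in order, followed by the output. We call these $2n+1$ points *shown*.

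Fix an epoch $e$ and the secrets of all earlier epochs. Let $F^\circ$ be the loss obtained by making the spread test of epoch $e$ public and deleting all later epochs. The *reference run* is the learner's run against $F^\circ$. It is independent of this epoch's set $J$, and (P2) holds for it as well.

For a point $x$, let $R(x)$ be the $\lfloor m/2\rfloor$ blocks of $x^{(e)}$ with the largest $\lambda_j$, and let $k(x)\in R(x)$ be the largest, with ties broken by index. This pair attains the maximum in the public spread test. Put $\ell=\lfloor(m\log m)/200\rfloor$.

**Lemma 5.2.** *In the reference run, let sweep $h$ start at the first shown point that passes all tests preceding that sweep. Condition on the digits and permutations of earlier sweeps, and suppose that sweep $h$ starts. With probability $1-e^{-\Omega(m)}$, none of the first $\ell$ points from its start passes all tests through the end of the sweep.*

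*Proof.* By (P2), the conditioning determines the run up to and including the starting point. Describe the sweep by its *items*
$$o_t=(\pi_h(t),\beta_{\pi_h(t),h})\in[m]\times\{0,1\}.$$
Given $o_1,\dots,o_{t-1}$, the item $o_t$ is uniform among the $2(m-t+1)$ items on unused blocks.

For a point $x$ that passes all preceding tests, let $A(x)$ be the set of items $(k,\beta)$ such that $x$ would fail (7) if $\beta_{k,h}$ were $\beta$. The *level* of $x$ is the least $t$ with $o_t\in A(x)$, or $\infty$ if there is none. All other points have level 0.

*Step 1: $A(x)$ is large.* Since $x$ passes the public spread test and $\lambda_{k(x)}\ge1/m$,
$$\sum_{j\notin R(x)}\lambda_j>\frac1m-2\tau\ge\frac1{2m}.$$
So some block outside $R(x)$ has $\lambda_j>1/(2m^2)$, and hence so does every block in $R(x)$. For $k\in R(x)$, passing (7) therefore puts $y_k/\lambda_k$ at distance less than $4m^2\tau=3^{-H}/2$ from $I_{k,h}$. The two possible intervals are $3^{-h}$ apart, so $x$ cannot pass for both. Thus $A(x)$ contains an item on every block of $R(x)$.

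*Step 2: the learner is stopped often.* Put $s=\lfloor m/4\rfloor$ and $r=\lfloor s/16\rfloor$. For $t\le s$, let $x(t)$ be the first of the $\ell$ points with level at least $t$, if there is one. By (P2), its existence and identity are determined by $o_1,\dots,o_{t-1}$. Call $t$ a *stop* if $x(t)$ exists and $o_t\in A(x(t))$.

If $x(t)$ exists, then $A(x(t))$ contains at least $\lfloor m/2\rfloor-(t-1)\ge m/4$ items on unused blocks. So, given the earlier items, the event "$t$ is a stop or $x(t)$ does not exist" has probability at least $1/8$. By Azuma's inequality, it occurs for at least $r$ values of $t$, except with probability $e^{-\Omega(m)}$.

If some point has level $\infty$, then every $x(t)$ exists. It therefore remains to show that $r$ stops are unlikely.

*Step 3: many stops are unlikely.* Suppose that $t_1<\dots<t_r$ are stops. The points $x(t_a)$ have levels exactly $t_a$ and are shown in this order. Writing $A_a=A(x(t_a))$, we get
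$$o_{t_a}\in P_a:=A_a\setminus\bigcup_{b>a}A_b\qquad(a=1,\dots,r).\tag{8}$$
The sets $P_a$ are pairwise disjoint subsets of a set of size $2m$.

Each answer has at most three values, so there are at most $3^\ell$ possible lists of $\ell$ points. There are at most $2^\ell$ choices for the positions of the $r$ points, and at most $2^m$ choices for the $t_a$. Once these are fixed, so are the sets $P_a$. Since $2(m-t+1)\ge m$ for $t\le s$, the probability of (8) is at most
$$\prod_{a=1}^r\frac{|P_a|}{m}\le\Bigl(\frac2r\Bigr)^r,$$
by the arithmetic–geometric mean inequality. A union bound gives probability at most $6^\ell2^m(2/r)^r$. The logarithm of this bound is
$$\Bigl(\frac{\log6}{200}-\frac1{64}+o(1)\Bigr)m\log m=-\Omega(m\log m).\qquad∎$$

### 5.3 The Cost of All Epochs

In the real run, let $n_e$ be the index of the first shown point that passes all tests of epochs $1,\dots,e-1$, or $\infty$ if there is none. Thus $n_1=1$. Put $T=H\ell$, and call epoch $e$ *short* if $n_e<\infty$ and $n_{e+1}<n_e+T$.

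**Lemma 5.3.** *For large $d$, each epoch is short with probability at most $1/8$.*

*Proof.* Condition on the earlier epochs. By (P2), they determine $n_e$, which is the same in the real and reference runs. Assume that $n_e<\infty$, and consider the at most $T$ points with indices $n_e,\dots,n_e+T-1$ in the reference run. Apply Lemma 5.2 to each sweep. Except with probability $He^{-\Omega(m)}=o(1)$, each of these points fails a test of $F^\circ$.

Call $x$ *lucky* if $k(x)\in J\subseteq R(x)$. A fixed point is lucky with probability at most $(G/m)2^{-(G-1)}$. The reference run is independent of $J$, so the probability that one of our points is lucky is at most
$$T\cdot\frac Gm\,2^{1-G}=O\Bigl(\frac{\log\log m}{\log m}\Bigr)=o(1).$$

Suppose that neither exception occurs. At a point that is not lucky, the real and public spread tests have the same value. By (P2), $F=F^\circ$ at every point of the reference run up to index $n_e+T-1$. The two runs therefore agree up to that index, and none of those points passes all real tests through epoch $e$. So the epoch is not short. ∎

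*Proof of Theorem 5.1.* Let $n\le ET/4$. If a deterministic learner matches $X$, then (P1) gives $n_{E+1}\le2n+1$. Hence
$$\sum_{e=1}^E(n_{e+1}-n_e)\le2n\le ET/2,$$
and at least half of the epochs are short. By Lemma 5.3 and Markov's inequality, this has probability at most $1/4$ over the secrets.

Averaging over the coins of a randomized learner gives the same bound. So for some fixed secrets, that learner succeeds with probability at most $1/4$. Finally, $E\ge\log N/(4HG)$, and therefore
$$\frac{ET}4\ge\frac{\ell\log N}{16G}=\Omega\Bigl(\frac{d\log d}{\log\log d}\log N\Bigr).\qquad∎$$

For $\mu$ uniform on this pool, an output that does not match has quality at most $1-1/N$. Hence, for large $d$ and $n$, the exponent in Corollary 4.6 is optimal among distribution-free guarantees up to a factor $O(\log\log d)$.

## 6 Related Work

**Comparative synthesis and interactive optimization.** The query model and the rank-based notion of quality come from Wang et al. [2021]. Korhonen et al. [1984] used quasiconcavity to eliminate whole cones of alternatives after a few comparisons. We know of no published bound of the form $\mathrm{poly}(d)\log N$ for arbitrary pools and arbitrary convex rankings.

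**Optimization from comparisons.** Protasov [1996] minimizes a convex function to relative accuracy $\varepsilon$ with $O(d^2\log d\,\log(1/\varepsilon))$ function values. Jamieson et al. [2012] and Richtárik and Mahran [2026] use comparisons for smooth objectives. Scheinberg and Xiong [2026] work directly with preferences, under regularity and growth conditions. These guarantees concern error in value or distance. They do not by themselves bound rank, since the top members of a pool can be arbitrarily close. Random perturbation as a remedy for nonsmoothness appears in Lee et al. [2018]. Hiding the later terms of a maximum behind the earlier ones, as in (P2), follows Nemirovski and Yudin [1983].

**Point location.** The closest technique is that of Hopkins et al. [2020], who build on Forster [2002] and Kane et al. [2018]. They label $N$ points by an unknown hyperplane with $O(d\log^2d\,\log(N/\delta))$ sign queries. Applied to differences of designs, this handles *linear* objectives. We take three ideas from them: working in a Forster position, paying in proportion to the weight resolved, and boosting by reweighting (see also Littlestone and Warmuth [1994]). In our problem the hyperplane changes with the proposal, and only one of its sides yields progress. Lemmas 4.2–4.4 address these difficulties.

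**Centerpoints and sparse recovery.** The center $\bar u$ is the point that Dutta and Dutta [2026] show to have depth $\Omega(1/d)$, following Cherapanamjeri's [2024] use of Forster transforms for centerpoints. The threshold-and-subtract loop of Cut is in the spirit of iterative hard thresholding [Blumensath and Davies 2009] and adaptive one-bit compressed sensing [Baraniuk et al. 2017]. Cai et al. [2022] apply one-bit sensing to comparisons when gradients are assumed sparse. Here Lemma 4.3 takes the place of that assumption.

## 7 Conclusions

When designs can be mixed and the teacher answers exactly according to a convex ranking, matching the best of $N$ designs takes $d\,(\log d)^{1-o(1)}\log N$ queries in the worst case, for $N\ge d^{7\log\log d}$. Exponential convergence of quality therefore needs neither sortability nor a template for the objective. It remains open to close the $\log\log d$ gap, and to determine whether a deterministic learner can achieve the same upper bound.
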